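# Transductive Support Vector Machines without an Oracle: Unlabeled-Sample Bounds and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalization bound of Wang, Shen and Pan (2007) for the transductive support vector machine (TSVM) lets an oracle choose the tuning parameters. For linear and kernel classes, moreover, its effective sample size is at most the number $n_l$ of labels. This article removes both limitations for a constrained form of TSVM. Three results are proved. First, a data-driven rule attains the better of the supervised bound and a balance of approximation and estimation errors over all margins, where the estimation error is governed by the number $n_u$ of unlabeled points. Second, for linear classification along a valley of the input density, the rate is determined in terms of the steepness, depth and asymmetry of the valley. For a smooth valley with zero floor the minimax rate is $n_u^{-6/5}$. Constrained TSVM attains it with explicit tuning, and the data-driven rule attains it up to an unavoidable logarithm. Third, some constraint is needed: in the example of Wang, Shen and Pan, unconstrained TSVM cannot reach the rate claimed for it, even with oracle tuning.

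## 1 Introduction

In text categorization, medical diagnosis and many other tasks, inputs are plentiful and labels are scarce. Semi-supervised learning asks how much accuracy the surplus inputs can buy. TSVM (Vapnik, 1998; Joachims, 1999) uses them to move the decision boundary into a region of low density.

The starting point of this article is Theorem 1 of Wang, Shen and Pan (2007), hereafter WSP. It bounds the excess error of TSVM, minimized over the tuning parameter $C$, by an estimation error and an approximation error. It has three limitations.

- Minimizing over $C$ requires the unknown generalization error.
- The estimation error is evaluated at the $C$ with the least approximation error, so the two are not balanced.
- The sample size in the exponent is $1/r$, where $r$ is at least the supremum over $f$ of a weighted mean of $1/n_l$ and $1/n_u$. The weights are the variances of the labeled and unlabeled loss differences between $f$ and the population minimizer $f_C^*$. At $f=-f_C^*$ the unlabeled variance is zero. Hence $1/r\le n_l$ for classes closed under a change of sign.

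Wang and Shen (2007) gave a parallel theory for related machines. Wang, Shen and Pan (2009) used an iteratively estimated loss, with the aim of matching a supervised learner that sees all labels. Gains under cluster or compatibility assumptions were proved for other methods by Rigollet (2007), Singh, Nowak and Zhu (2008), and Balcan and Blum (2010). Symmetric mixture models were treated by Frei et al. (2022) and Ţifrea et al. (2023). For low-density hyperplanes, Ben-David et al. (2009) proved consistency and showed that no rate holds uniformly over all continuous densities.

We prove an oracle inequality for general function classes that has none of the three limitations (Theorem 1). For linear classifiers we derive explicit rates (Theorem 2) and lower bounds (Theorem 3). These cover asymmetric valleys and valleys with a positive floor, and the rates can be polynomially faster than $1/n_u$. In our positive results the labels restrict the candidate class. Theorem 4 shows that without a restriction TSVM can be confined to the labeled rate. This refutes the rate stated in Case I of Section 5.2 of WSP.

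Several ideas are borrowed. Shrinking sets of empirical near-minimizers are due to Koltchinskii (2006, 2010). Ordering estimators by bias, and the logarithmic cost of adaptation, go back to Lepski (1990). For a positive floor, our exponents are those familiar from mode estimation (Tsybakov, 1990; Klemelä, 2005). For exactly symmetric valleys they are those of location families with a singularity (Ibragimov and Has'minskii, 1981). The attraction of TSVM to constant classifiers is well known, and motivates the balance constraints of Joachims (1999) and Chapelle and Zien (2005).

Section 2 recalls TSVM and Section 3 describes the data-driven rule. Section 4 states the results, and Section 5 summarizes them. All proofs are in the appendices.

## 2 TSVM

We observe independent pairs $(X_i,Y_i)\in\mathbb R^p\times\{-1,1\}$, $i\le n_l$, from a distribution $P$. We also observe $n_u\ge\max(n_l,3)$ further independent inputs from its marginal. Put $n=n_l+n_u$ and
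$$GE(f)=P(Y\ne \operatorname{Sign}f(X)),\qquad e(f,f')=GE(f)-GE(f'),$$
with $\operatorname{Sign}(0)=1$.

Let $L(v)=(1-v)_+$ be the hinge loss and $U(v)=(1-|v|)_+$ the hat loss. The TSVM solution $\hat f_C$, $C=(C_1,C_2)$, minimizes
$$C_1\sum_{i=1}^{n_l}L(Y_if(X_i))+C_2\sum_{i=n_l+1}^{n}U(f(X_i))+J(f) \tag{1}$$
over a candidate class. For $f(x)=w^Tx+b$ the penalty is $J(f)=\|w\|^2/2$, and for kernels the Hilbert norm replaces $\|w\|$.

A function with geometric margin $h$ is a function of unit norm divided by $h$. Tuning (1) therefore decides two things: how wide the margin is, and how much weight the labels receive. The next section makes both decisions from the data.

## 3 Successive screening

Let $\mathcal F$ be a class of normalized decision functions, such as the affine functions with $\|w\|=1$ or the unit ball of a kernel space. Fix margins $h_1<\dots<h_M$ and put
$$\ell_j(f)=U(f(x)/h_j),\qquad 1\le j\le M.$$
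Let $\ell_0(f)$ be a labeled loss with values in $[0,1]$. One choice is the misclassification loss. Another, for bounded $\mathcal F$, is a rescaled hinge loss, whose empirical minimizer over a ball is the SVM.

Write $\mathbb P_j$ for the mean over the labeled sample if $j=0$, and over the unlabeled sample if $j\ge1$. Let $N_j$ be the size of that sample, and put $\|g\|_j^2=\mathbb P_jg^2$ and $\|g\|^2=Eg^2$. The usual measurability conditions are assumed throughout.

Let $H_j(v)$ be a nonincreasing upper bound on the $L_2(Q)$ metric entropy of $\{\ell_j(f):f\in\mathcal F\}$ at radius $v$, valid for all finitely supported probability measures $Q$. It does not depend on $P$. For a confidence parameter $z\ge1$, define
$$\psi_j(\sigma)=N_j^{-1/2}\int_0^\sigma\sqrt{z+H_j(v)}\,dv,$$
which we assume finite. Let $\epsilon_j>0$ solve $\psi_j(\epsilon_j)=\epsilon_j^2$, and let $K_0\ge1$ be the universal constant of Lemma 1 in Appendix A.

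**Algorithm 1** (Screened TSVM)

**Step 1.** (Initialization) Set $\mathcal F_{-1}=\mathcal F$.

**Step 2.** (Iteration) For $j=0,\dots,M$, let
$$\mathcal S_j(\rho)=\Big\{f\in\mathcal F_{j-1}:\ \mathbb P_j\ell_j(f)\le\inf_{f'\in\mathcal F_{j-1}}\mathbb P_j\ell_j(f')+\rho\Big\},$$
and let $D_j(\rho)$ be the $\|\cdot\|_j$-diameter of $\{\ell_j(f):f\in\mathcal S_j(\rho)\}$. Starting from $\rho=1$, halve $\rho$ as long as
$$K_0\,\psi_j\big(D_j(\rho)\vee\epsilon_j\big)\le\rho/4. \tag{2}$$
Set $\mathcal F_j=\mathcal S_j(\rho_j)$, where $\rho_j$ is the first value at which (2) fails.

**Step 3.** (Output) Return any $\hat f\in\mathcal F_M$.

The halving stops because the left side of (2) is at least $\epsilon_j^2$. The sets $\mathcal F_j$ are nested and nonempty. Stage $j\ge1$ keeps the near-solutions of TSVM at margin $h_j$ among the functions retained by the labels and by all narrower margins.

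## 4 Statistical learning theory

### 4.1 A general bound

Let $f^*$ minimize $E\ell_0(f)$ over $\mathcal F$, and put $e_j(f)=E\ell_j(f)-E\ell_j(f^*)$.

The conditions on the hat loss are needed only near $f^*$. Set $\mathcal N_0=\mathcal F$. For $j\ge1$ set $\mathcal N_j=\mathcal N$, where $\mathcal N\subset\mathcal F$ is any set containing $\{f:e_0(f)\le\delta_0^2\}$ and $\delta_0$ is defined in Assumption C. In particular, $\mathcal N$ need not contain $-f^*$.

Set $A_0=0$. For $j\ge1$, let $A_j$ be any number with
$$A_j\ge E\ell_j(f^*)-\inf_{f\in\mathcal N}E\ell_j(f).$$
It measures how far $f^*$ is from solving the population problem at margin $h_j$. The following assumptions are made for $0\le j\le M$.

**Assumption A.** (Conversion) A nondecreasing function $\omega_j$ on $[0,\infty)$ satisfies
$$\sup\{|e(f,f^*)|: f\in\mathcal N_j,\ e_j(f)\le v\}\le\omega_j(v)\quad\text{for all }v\ge A_j .$$

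**Assumption B.** (Variance) For some $V_j>0$ and $0\le\beta_j\le2$,
$$\sup\{\|\ell_j(f)-\ell_j(f^*)\|^2: f\in\mathcal N_j,\ e_j(f)\le v\}\le V_jv^{\beta_j}\quad\text{for all }v> A_j .$$

**Assumption C.** (Complexity) The number $\delta_j>0$ satisfies
$$16K_0^2\,\psi_j\big(\delta_j\vee V_j^{1/2}\delta_j^{\beta_j}\big)\le\delta_j^2 .$$

These are the counterparts of the assumptions of WSP. They exclude no distribution, since $\omega_j=1$, $V_j=1$ and $\beta_j=0$ are always admissible. Algorithm 1 uses none of $A_j,\omega_j,V_j,\beta_j,\delta_j$.

**Theorem 1.** *Under Assumptions A–C,*
$$P\Big(\sup_{f\in\mathcal F_M}|e(f,f^*)|>s_n\Big)\le(M+1)(4+\log_2n_u)\,e^{-z},$$
*where, with an empty maximum read as zero,*
$$s_n=\min_{0\le j\le M}\ \max\Big\{\omega_j(\delta_j^2),\ \max_{1\le i\le j}\omega_i(A_i)\Big\}.$$

**Corollary 1.** *Suppose that $A_1=\dots=A_j=0$, and that $\omega_i(v)=a_iv^{\alpha_i}$ for $i\in\{0,j\}$. Outside an event with the probability in Theorem 1,*
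$$|e(\hat f,f^*)|\le\min\big(a_0\delta_0^{2\alpha_0},\ a_j\delta_j^{2\alpha_j}\big).$$

The term $j=0$ is the usual entropy bound for the supervised minimizer of $\ell_0$. Misleading unlabeled data therefore cannot spoil that bound. For $j\ge1$, the equation for $\delta_j$ involves the sample size $n_u$ and not $n_l$. The labels only have to place the candidates in $\mathcal N$.

**Remark.** The bound holds for all of $\mathcal F_M$. If (1) is minimized over the positive multiples of $\mathcal F_M$, it thus controls $\sup_C|e(\hat f_C,f^*)|$. Two technical differences from WSP are that the entropy is uniform rather than bracketing, and that the approximation term is a running maximum over narrower margins.

### 4.2 Linear classification

Fix $p\ge2$. Let $\mathcal F=\{w^Tx+b:\|w\|=1\}$, and let $\ell_0$ be the misclassification loss. Write $S=f^*(X)$, and let $T\in\mathbb R^{p-1}$ be the component of $X$ parallel to the hyperplane $f^*=0$.

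A valley is described by a steepness $\theta>0$, an order of symmetry $\kappa\in(0,\infty]$, and a number $\nu\in\{1,\theta+1\}$. Its floor is positive if $\nu=1$ and zero if $\nu=\theta+1$.

**Assumption D.** (Valley) The Bayes rule is $\operatorname{Sign}f^*$. For some $B\ge2$, almost surely $\|X\|\le B$ and $|2P(Y=1|X)-1|\ge1/B$. On $|s|\le1/B$, the pair $(S,T)$ has a density $q(s,t)$ with respect to $ds\,\pi(dt)$, where $\pi$ is a probability measure with covariance at least $I/B$. With $\bar q(s,t)=\{q(s,t)+q(-s,t)\}/2$, for all $t$ and $0<s\le s'\le1/B$,
$$\bar q(s',t)-\bar q(s,t)\ge (s'^{\theta}-s^\theta)/B, \tag{3}$$
$$|q(s,t)-q(-s,t)|\le Bs^{\theta+\kappa}, \tag{4}$$
$$s^{\nu-1}/B\le q(\pm s,t)\le Bs^{\nu-1}. \tag{5}$$

Here $s^\infty=0$ for $s<1$, so $\kappa=\infty$ means exact symmetry near the boundary. Define
$$\gamma=2\theta+2-\nu,\qquad \zeta=\max\Big(\frac1\gamma,\ \frac{1+\kappa}{\gamma+2\kappa}\Big),\qquad R(\Lambda)=\min\Big\{\frac{\Lambda}{n_l},\ \Big(\frac{\Lambda}{n_u}\Big)^{\nu\zeta}\Big\}.$$
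The second fraction in $\zeta$ is read as $1/2$ when $\kappa=\infty$. It is the larger one exactly when $\gamma>2$. From now on $c$ and $K$ denote positive constants that may change from line to line. They depend on the fixed parameters, but not on the sample sizes or margins.

For a fixed $k\ge1$, run Algorithm 1 with $h_j=2^{j-1}/n_u$, $M=\lceil\log_2n_u\rceil$ and
$$z=k\log n_u+\log\{(M+1)(4+\log_2n_u)\}.$$
The loss classes are VC-subgraph classes. We may therefore take $H_j(v)=K_p(1+\log_+(1/v))$, with $K_p$ depending only on $p$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

**Theorem 2.** *Let Assumption D hold.*

*(a) (Data-driven tuning) If $n_l\ge K\log n_u$, then Algorithm 1, which uses none of $\theta,\kappa,\nu,B$, satisfies*
$$P\big(e(\hat f,f^*)>K\,R(\log n_u)\big)\le n_u^{-k}.$$

*(b) (Explicit tuning) Let $\gamma>2$ and $n_l\to\infty$. Let $\hat{\mathcal F}$ consist of the $f\in\mathcal F$ whose labeled training error is within $n_l^{-1/3}$ of the minimum. Put $h=n_u^{-1/(\gamma+2\kappa)}$ if $\kappa<\infty$, and let $h$ be a sufficiently small constant if $\kappa=\infty$. Take*
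$$C_2=(n_uh^{\nu+2})^{-1},\qquad 0\le C_1\le hC_2/n_l .$$
*If $\hat f_C$ minimizes (1), to within $C_2$, over the nonnegative multiples of $\hat{\mathcal F}$, then*
$$e(\hat f_C,f^*)=O_p(n_u^{-\nu\zeta}).$$

For $k\ge\max(1,\nu\zeta)$, part (a) also gives $Ee(\hat f,f^*)\le KR(\log n_u)$.

Let $\mathcal P_\kappa$ be the class of distributions satisfying Assumption D, with $p,\theta,\nu,B$ fixed. The next result applies to every classifier $\tilde f$ built from the two samples, linear or not.

**Theorem 3.** *Let $\gamma\ne2$, and let $B$ be large enough in terms of $p,\theta,\kappa$.*

*(a) $\sup_{\mathcal P_\kappa}P\big(e(\tilde f,f^*)\ge cR(1)\big)\ge1/12$.*

*(b) Fix $\varepsilon>0$ and let $n_u$ be large. With $R$ computed at the given $\kappa$,*
$$\sup_{\mathcal P_\infty}Ee(\tilde f,f^*)\le n_u^{-\varepsilon}R(1)\quad\Longrightarrow\quad\sup_{\mathcal P_\kappa}Ee(\tilde f,f^*)\ge c_\varepsilon R(\log n_u).$$

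Suppose that $\gamma>2$ and $n_l\le n_u^{\nu\zeta}$; the second condition is automatic for a zero floor. Then $n_u^{-\nu\zeta}$ is the minimax rate in probability, and TSVM attains it. If $\kappa<\infty$, the rate $n_u^{-\nu/2}$ for symmetric valleys is polynomially faster. By Theorem 3(b), a classifier whose expected error is within logarithmic factors of that rate on $\mathcal P_\infty$ must incur $R(\log n_u)$ on $\mathcal P_\kappa$. The logarithm in Theorem 2(a) is then the exact cost of not knowing $\kappa$.

As an instance, let $q$ have three bounded derivatives in $s$, with $\partial_sq(0,t)=0$ and $\partial_s^2q(0,t)\ge c$. Then $\theta=2$ and $\kappa=1$. The exponent $\nu\zeta$ is $6/5$ for a zero floor and $2/7$ for a positive floor. For a zero floor and any $\theta>1$, the exponent is
$$\frac{(\theta+1)(1+\kappa)}{\theta+1+2\kappa}>1 .$$

### 4.3 Illustrative example

In the example of WSP, $X_{(1)}$ has density $\frac{\theta+1}2|s|^\theta$ on $[-1,1]$ with $\theta>0$. The coordinate $X_{(2)}$ is independent and uniform on $[-1,1]$. The label is $\operatorname{Sign}X_{(1)}$, flipped with probability $\tau\in(0,1/2)$. The Bayes rule is given by $f^*(x)=x_{(1)}$. WSP state that oracle-tuned TSVM over all affine functions has rate $(\log n/n_u)^{(\theta+1)/2}$. The following result shows that this fails, for instance, when $n_u=n_l^2$.

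**Theorem 4.** *In this example, let $\hat f_C$ minimize (1) over all affine functions. If $n_l\to\infty$ and $n_u/n_l\to\infty$, then*
$$\lim_{\varepsilon\downarrow0}\ \liminf\ P\Big(\inf_{C_1,C_2\ge0}e(\hat f_C,f^*)\ge\varepsilon\,n_l^{-(\theta+1)/2}\Big)\ge\frac2\pi\arcsin\sqrt\tau .$$

A constant classifier has zero hat loss. To beat it, (1) must give the labeled sample a total weight comparable to that of the unlabeled sample. The label noise then enters the solution.

Screening avoids this. The example satisfies Assumption D with $\nu=\theta+1$ and $\kappa=\infty$. When $n_l\ge K\log n_u$, Theorem 2(a) gives the rate
$$(\log n_u/n_u)^{\max(1,(\theta+1)/2)}$$
without an oracle. This equals the rate stated by WSP for $\theta\ge1$ and is polynomially faster for $\theta<1$. For $\theta>1$, Theorem 2(b) also removes the logarithm.

## 5 Summary

When labels restrict the candidate class, the estimation error of TSVM is governed by the unlabeled sample, and the margin can be chosen from the data while the supervised bound is kept. For linear classifiers with $\gamma\ne2$, the resulting rates are optimal up to logarithms. They are exactly optimal in the range described after Theorem 3. Without a restriction, even oracle tuning can leave TSVM at the labeled rate.

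The results are statistical. Like the theorem of WSP, they presume global optimization, and we make no claim about computing time. The constants in Section 4.2 depend on the dimension, and we give no lower bound at $\gamma=2$.

## Appendix A: Proof of Theorem 1

We work on the event that Lemma 1 below holds for all $0\le j\le M$. Its complement has at most the stated probability. On this event, whenever (2) holds at level $\rho$,
$$|(\mathbb P_j-E)(\ell_j(f)-\ell_j(f'))|\le\rho/4\quad\text{for all }f,f'\in\mathcal S_j(\rho). \tag{6}$$
Consider a stage $j$ with $f^*\in\mathcal F_{j-1}\subset\mathcal N_j$. Note that $\mathcal S_j(1)=\mathcal F_{j-1}$.

*Case 1: $f^*\notin\mathcal F_j$.* There is a level $\rho$ satisfying (2) with $f^*\in\mathcal S_j(\rho)\setminus\mathcal S_j(\rho/2)$. Some $f'\in\mathcal S_j(\rho)$ then has $\mathbb P_j\ell_j(f')<\mathbb P_j\ell_j(f^*)-\rho/2$. By (6), $e_j(f')<-\rho/4$, so $A_j>\rho/4$. Every $f\in\mathcal F_j$ has a smaller empirical loss than $f^*$. Using (6) again,
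$$e_j(f)\le\rho/4<A_j\quad\text{for all }f\in\mathcal F_j. \tag{7}$$

*Case 2: $f^*\in\mathcal F_j$.* Put $v=2\rho_j$. Then $e_j(f)\le v$ on $\mathcal F_j$. This is trivial if $\rho_j=1$, and otherwise follows from (6) at level $2\rho_j$.

Suppose that $v>\delta_j^2\vee A_j$, and put $\lambda=(v/\delta_j^2)^{\beta_j/2}\in[1,v/\delta_j^2]$. Assumption C implies $\delta_j\ge\epsilon_j$. By Assumption B and Lemma 1,
$$D_j(\rho_j)\vee\epsilon_j\le2K_0\lambda\,\big(\delta_j\vee V_j^{1/2}\delta_j^{\beta_j}\big).$$
Since $\psi_j(\sigma)/\sigma$ is nonincreasing, Assumption C gives
$$K_0\psi_j(D_j(\rho_j)\vee\epsilon_j)\le\lambda\delta_j^2/8\le v/8=\rho_j/4 .$$
This contradicts the failure of (2) at $\rho_j$. Therefore
$$e_j(f)\le\delta_j^2\vee A_j\quad\text{for all }f\in\mathcal F_j. \tag{8}$$

At stage $0$, Case 1 is impossible because $A_0=0$. So $f^*\in\mathcal F_0$, and (8) shows that $\mathcal F_0$ and all later sets lie in $\mathcal N$.

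Now fix $j$ and $f\in\mathcal F_M$. If $f^*\in\mathcal F_j$, then (8) and Assumption A give $|e(f,f^*)|\le\omega_j(\delta_j^2\vee A_j)$. Otherwise $f^*$ is first removed at some stage $1\le i\le j$, and (7) gives $|e(f,f^*)|\le\omega_i(A_i)$. Minimizing over $j$ proves the theorem. Corollary 1 is the special case that uses the indices $0$ and $j$, once we note that Case 1 cannot occur at a stage with $A_i=0$. ∎

**Lemma 1.** *There is a universal $K_0\ge1$ such that, for each $j$, with probability at least $1-(4+\log_2N_j)e^{-z}$, all $g=\ell_j(f)-\ell_j(f')$ with $f,f'\in\mathcal F$ satisfy*
$$|(\mathbb P_j-E)g|\le K_0\psi_j(\|g\|_j\vee\epsilon_j),\qquad \|g\|_j\le K_0(\|g\|\vee\epsilon_j).$$

**Proof.** We drop $j$ from $\psi_j,\epsilon_j,N_j,H_j$. Constants in this proof are universal. For $\sigma\ge\epsilon$,
$$z/N\le\sigma\sqrt{z/N}\le\psi(\sigma)\le\sigma\epsilon\le\sigma^2 .$$

We use two known inequalities. Consider a class of functions bounded by $1$, with $L_2(P)$ norms at most $\sigma$ and uniform entropy integral $\mathcal J(\sigma)$. Let $Z$ be the supremum of $|\mathbb P_j-E|$ over the class. Theorem 2.1 of van der Vaart and Wellner (2011) gives
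$$EZ\le KN^{-1/2}\mathcal J(\sigma)\big\{1+\mathcal J(\sigma)/(\sigma^2N^{1/2})\big\}.$$
Talagrand's inequality (Bousquet, 2002) gives $Z\le K(EZ+\sigma\sqrt{z/N}+z/N)$ with probability at least $1-e^{-z}$.

The classes $\{g:\|g\|\le\sigma\}$ and $\{g^2:\|g\|\le\sigma\}$ have entropy at most $2H(v/8)$ at radius $v$. For both, $N^{-1/2}\mathcal J(\sigma)\le K\psi(\sigma)$. Hence for $\sigma\ge\epsilon$, each has $Z\le K\psi(\sigma)$ with probability at least $1-e^{-z}$.

Apply this at $\sigma=2^i\epsilon$ for $0\le i\le\lceil\frac12\log_2N\rceil$. The last of these values is at least $1$. With the stated probability, every $g$ satisfies, for $\sigma_g=\|g\|\vee\epsilon$,
$$|(\mathbb P_j-E)g|\le K\psi(\sigma_g),\qquad\big|\|g\|_j^2-\|g\|^2\big|\le K\epsilon\sigma_g .$$
The second inequality shows that $\sigma_g$ and $\|g\|_j\vee\epsilon$ agree up to a universal factor. Both claims follow. ∎

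## Appendix B: Proof of Theorem 2

Use the coordinates $(s,t)$, in which $f^*=s$. An $f\in\mathcal F$ with a positive coefficient on $s$ has the form
$$f=\frac{s-\xi(t)}{(1+\|a\|^2)^{1/2}},\qquad \xi(t)=a^Tt+b .$$
Put $\Delta=\Delta(f)=\|a\|+|b|$, and put $\Delta=\infty$ for all other $f$. Let $m(u)=u^2$ for $0\le u\le1$ and $m(u)=u^\theta$ for $u>1$.

**Lemma 2.** *Under Assumption D, $e(f,f^*)\ge c\min(\Delta,1)^\nu$ for all $f\in\mathcal F$. There is also a constant $\Delta_0\in(0,1/2]$ such that the following hold for $\Delta,h\le\Delta_0$, with $u=\Delta/h$ and $g=U(f/h)-U(f^*/h)$.*

*(i) $e(f,f^*)\le K\Delta^\nu$, $EU(f/h)\ge ch^\nu$, and $EU(f^*/h)\le Kh^\nu$.*

*(ii) $|g|\le K\min(u,1)\,I(|S|\le K(\Delta\vee h))$, and $Eg^2\le Kh^\nu m(u)$.*

*(iii) $Eg\ge h^{\theta+1}\{c\,m(u)-Kh^{2\kappa}\}$.*

**Proof.** Let $\Delta<\infty$. Boundedness gives $|\xi|\le K\Delta$, and the covariance condition gives $\int\xi^2d\pi\ge c\Delta^2$. Together these imply
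$$\pi(|\xi|\ge c\Delta)\ge c. \tag{9}$$
The error $e(f,f^*)$ lies between $1/B$ and $1$ times the probability that the two classifiers disagree. They disagree when $s$ lies between $0$ and $\xi(t)$. Thus (5) and (9) give the first claim. If $\Delta=\infty$, then for each $t$ they disagree on all of $s>0$ or all of $s<0$, and the claim again follows from (5).

Take $\Delta_0$ so small that all values of $s$ used below satisfy $|s|\le1/B$. Then (i) follows by integrating (5).

On the support of $X$ we have $|f-f^*|\le K\Delta$. This gives the pointwise bound in (ii), and with it the moment bound for $u\le1$. For $u>1$, since $\nu-1\le\theta$,
$$Eg^2\le P(|f|\le h)+P(|S|\le h)\le Kh\Delta^{\nu-1}\le Kh^\nu u^\theta .$$

For (iii), note that $U(f/h)\ge U((s-\xi(t))/h)$. Hence
$$Eg\ge\int\{G_t(\xi(t))-G_t(0)\}\,\pi(dt),\qquad G_t(y)=\int U((s-y)/h)\,q(s,t)\,ds .$$
Differentiation gives
$$G_t'(y)=h^{-1}\int_0^h\{q(y+v,t)-q(y-v,t)\}\,dv. \tag{10}$$
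Split $G_t=\bar G_t+\tilde G_t$ according to the even and odd parts of $q$ in $s$. By (3) and (10),
$$\bar G_t(y)-\bar G_t(0)\ge B^{-1}h^{\theta+1}\{\Gamma(|y|/h)-\Gamma(0)\},\qquad\Gamma(x)=\int U(v)|x+v|^\theta dv .$$
The function $\Gamma$ is even, twice continuously differentiable, and strictly increasing on $[0,\infty)$. It has $\Gamma''(0)=2$ and $\Gamma(x)/x^\theta\to1$ as $x\to\infty$. So $\Gamma(x)-\Gamma(0)\ge c\,m(x)$ for $x\ge0$. By (9), the even part contributes at least $ch^{\theta+1}m(u)$.

The odd part vanishes if $\kappa=\infty$. Otherwise $\tilde G_t(0)=0$, and (4), applied to (10) and to the definition of $\tilde G_t$, gives
$$|\tilde G_t(\xi(t))|\le K\min(\Delta,h)(\Delta+h)^{\theta+\kappa}.$$
For $u\le1$ this is at most $Kh^{\theta+1+\kappa}u\le h^{\theta+1}(cu^2/2+K'h^{2\kappa})$. For $u>1$ it is at most $K\Delta_0^\kappa h^{\theta+1}m(u)$, which is at most half the lower bound for the even part when $\Delta_0$ is small. ∎

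**Proof of (a).** Put $\lambda_n=\log n_u/n_u$. We may assume that $n_u$ is large. For $\sigma\ge1/n_u$ we have $\psi_j(\sigma)\le K\sigma(\log n_u/N_j)^{1/2}$.

At stage $0$ take $\omega_0(v)=v$, $\beta_0=1$, $V_0=B$ and $\delta_0^2=K\log n_u/n_l$. The term $j=0$ in $s_n$ is then $K\log n_u/n_l$. By the first claim of Lemma 2 and the condition on $n_l$, we may take $\mathcal N=\{\Delta\le\Delta_0\}$.

For $j\ge1$, let $\omega_j$ be the supremum in Assumption A. Stages with $h_j>\Delta_0$ are given the trivial constants. For $h=h_j\le\Delta_0$, Lemma 2(iii) allows $A_j=Kh^{\theta+1+2\kappa}$. It also shows that, for $f\in\mathcal N$ and $v\ge A_j$,
$$e_j(f)\le v\quad\Longrightarrow\quad m(\Delta/h)\le Kvh^{-\theta-1}. \tag{11}$$
By Lemma 2(ii), Assumption B holds with $\beta_j=1$ and $V_j=Kh^{\nu-\theta-1}\ge1$. Assumption C then holds with $\delta_j^2=KV_j\lambda_n$.

At $v=\delta_j^2\vee A_j$, the bound in (11) is at most $K(\lambda_nh^{-\gamma}+h^{2\kappa})$. This is bounded when $h\ge\lambda_n^{1/\gamma}/2$, and $m(u)\ge cu^2$ on bounded sets. For such $h$, and for $1\le i\le j$, Lemma 2(i) gives
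$$\omega_j(\delta_j^2)\le K\big(\lambda_n^{1/2}h^{1-\gamma/2}+h^{1+\kappa}\big)^\nu,\qquad \omega_i(A_i)\le Kh_i^{\nu(1+\kappa)}\le Kh^{\nu(1+\kappa)} .$$

If $\gamma\le2$, take the largest $h_j\le\lambda_n^{1/\gamma}$. If $\gamma>2$, take the largest $h_j\le\min(\Delta_0,\lambda_n^{1/(\gamma+2\kappa)})$. In either case both bounds are at most $K\lambda_n^{\nu\zeta}$. Theorem 1 completes the proof. ∎

**Proof of (b).** By the uniform $O_p(n_l^{-1/2})$ deviation bound for halfspaces and Lemma 2, we have $f^*\in\hat{\mathcal F}\subset\{\Delta\le\Delta_0\}$ with probability tending to one.

Write $\hat f_C=\hat w\tilde f$ with $\tilde f\in\hat{\mathcal F}$, and let $\mathbb P_u$ be the unlabeled mean. After division by $n_uC_2$, the cost of $wf$ is
$$\mathbb P_uU(wf)+h^{\nu+2}w^2/2$$
plus a nonnegative labeled term. At $f=f^*$ that term is at most $h(1+Kw)/n_u$. The optimization tolerance becomes $1/n_u$.

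*The margin.* Since $\nu<\gamma+2\kappa$, we have $n_uh^\nu/\log n_u\to\infty$. Comparison with $f^*/h$ shows that, with probability tending to one,
$$\hat w\le K/h,\qquad \mathbb P_uU(\hat f_C)\le Kh^\nu .$$
The proof of Lemma 1 applies, with $z=\log n_u$, to the VC-subgraph class consisting of all $U(wf)$ and $0$. Since $U^2\le U$, it yields
$$EU(\hat f_C)\le2\mathbb P_uU(\hat f_C)+K\log n_u/n_u\le Kh^\nu .$$
If $\hat w\le1/(K_1h)$ and $K_1h\le\Delta_0$, Lemma 2(i) bounds the left side below by $c(K_1h)^\nu$. This is impossible for a large constant $K_1$. So $c/h\le\hat w\le K/h$, provided $h$ is small.

*The hyperplane.* Let $g_{w,f}=U(wf)-U(wf^*)$. Comparison with $\hat wf^*$ gives $\mathbb P_ug_{\hat w,\tilde f}\le K/n_u$.

Put $u_n=(n_uh^\gamma)^{-1/2}$, which tends to zero. Then $h^{2\kappa}\le u_n^2$ and $1/n_u\le h^{\theta+1}u_n^2$. Fix a large $x$, and consider the shells
$$u/2<\Delta/h\le u,\qquad u=2^ixu_n,\quad i\ge1 .$$
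If $\tilde f$ lies in the shell with index $u$, Lemma 2(iii) gives, for large $n_u$,
$$(E-\mathbb P_u)g_{\hat w,\tilde f}\ge ch^{\theta+1}m(u).$$

The subgraphs of the $g_{w,f}$ are Boolean combinations of a bounded number of halfspaces, so they form a VC class. For such a class with envelope $F$, the expected supremum of $|\mathbb P_u-E|$ is at most $Kn_u^{-1/2}\|F\|$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Apply this on a shell, with $c/h\le w\le K/h$ and the envelope of Lemma 2(ii). Because $n_u^{-1/2}h^{\nu/2}=h^{\theta+1}u_n$, the bound is $Kh^{\theta+1}u_nu$ for $u\le1$ and $Kh^{\theta+1}u_nu^{\nu/2}$ for $u>1$.

Now sum Markov's inequality over the shells. Since $\nu/2-\theta=1-\gamma/2<0$,
$$P(\Delta(\tilde f)>xhu_n)\le K\sum_{u\le1}\frac{u_n}{u}+Ku_n\sum_{u>1}u^{1-\gamma/2}+o(1)\le\frac Kx+o(1).$$
Finally, $hu_n\le Kn_u^{-\zeta}$, and Lemma 2(i) gives the result. ∎

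## Appendix C: Proof of Theorem 3

We construct two distributions. In both, the last $p-1$ coordinates are uniform on $[-1,1]^{p-1}$ and independent of the first coordinate $s\in[-1,1]$.

Let $d>0$ be small. Put $h=d^{1/(1+\kappa)}$ if $\gamma>2$ and $\kappa<\infty$, and put $h=1$ otherwise. Then $d\le h/4$. Let $\chi$ equal $1$ on $[-\frac12,\frac12]$, vanish outside $[-1,1]$, and be linear in between. Define $\varphi(s)=s-d\chi(s/h)$.

Let $\iota=1$ if $\nu=1$, and $\iota=0$ otherwise. Under $P_0$ and $P_1$, the density of $s$ is proportional to
$$q_0(s)=\iota+|s|^\theta\qquad\text{and}\qquad q_1(s)=\iota+|\varphi(s)|^\theta,$$
respectively. The labels are $\operatorname{Sign}(s)$ and $\operatorname{Sign}(s-d)$, each flipped with probability $1/4$.

*Membership.* Clearly $P_0\in\mathcal P_\infty\subset\mathcal P_\kappa$. Since $\varphi(d)=0$ and $\frac12\le\varphi'\le\frac32$, the distribution $P_1$ satisfies (3) and (5) about the point $d$.

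Also $\varphi(d\pm s)=\pm s$ for $0\le s\le h/4$, which proves (4) when $h=1$ and $B\ge4$. In the remaining case, for $s>h/4$,
$$|q_1(d+s)-q_1(d-s)|\le Kds^{\theta-1}\le Ks^{\theta+\kappa}.$$
Hence $P_1\in\mathcal P_\kappa$.

*Divergence.* By $\log x\le x-1$, the Kullback–Leibler divergence of the input law of $P_1$ from that of $P_0$ is at most
$$\Big(\int q_1\Big)^{-1}\int\{q_1\log(q_1/q_0)-q_1+q_0\}.$$
The integrand vanishes for $|s|>h$, and it never exceeds $(q_1-q_0)^2/q_0$.

The range $|s|\le2d$ contributes at most $Kd^\gamma$. For $\iota=1$ this follows from the last bound. For $\iota=0$ it follows by substituting $s=dv$, since the logarithmic singularity is integrable.

On $2d<|s|\le h$ the integrand is at most $Kd^2|s|^{\gamma-3}$. The total is thus at most $Kd^\gamma$ if $\gamma<2$, and at most $Kd^2h^{\gamma-2}$ if $\gamma>2$. In each case this equals $Kd^{1/\zeta}$.

Each label adds at most $Kd^\nu$. The divergence for the full data therefore satisfies
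$$\mathrm{KL}\le K(n_ud^{1/\zeta}+n_ld^\nu).$$
For $1\le\Lambda\le n_u$, choose $d^\nu=c_1R(\Lambda)$, with a constant $c_1$ small enough that $\mathrm{KL}\le\Lambda$.

*Testing.* On $[d/3,2d/3]$ the two Bayes rules disagree, and both densities are at least $cd^{\nu-1}$. So the excess errors of any classifier under $P_0$ and $P_1$ sum to at least $2c_2d^\nu$ for some $c_2>0$. Let $\mathcal E$ be the event that the excess error of $\tilde f$ under $P_0$ is at least $c_2d^\nu$. On $\mathcal E^c$, its excess error under $P_1$ is at least $c_2d^\nu$.

For (a), take $\Lambda=1$. The inequality $P_0(\mathcal E)+P_1(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6) shows that one of the two probabilities exceeds $1/12$.

For (b), take $\Lambda=(\varepsilon/4)\log n_u$. Markov's inequality gives $P_0(\mathcal E)\le Kn_u^{-\varepsilon}$. The data processing inequality gives
$$P_1(\mathcal E)\log\{1/P_0(\mathcal E)\}\le\mathrm{KL}+\log2 .$$
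Hence $P_1(\mathcal E)\le1/2$ for large $n_u$. The expected excess error under $P_1$ is then at least $c_2d^\nu/2\ge c_\varepsilon R(\log n_u)$. ∎

## Appendix D: Proof of Theorem 4

Let $Z=YX_{(1)}$. The law of $(X_{(1)},Y)$ is invariant under a joint change of sign, so $Y$ is a fair sign independent of $Z$. The distribution function $F$ of $Z$ is continuous, with $F(0)=\tau$. By Donsker's theorem, the process
$$W_n(h)=n_l^{-1/2}\sum_{i\le n_l}Y_iI(Z_i<h)$$
converges weakly in the uniform norm to $W(F(h))$, where $W$ is standard Brownian motion.

Suppose that some $C$ has $e(\hat f_C,f^*)<\varepsilon n_l^{-(\theta+1)/2}$. By Lemma 2, for large $n_l$,
$$\hat f_C=w\phi,\qquad w>0,\qquad \phi=x_{(1)}-ax_{(2)}-b,\qquad \Delta=|a|+|b|\le K\varepsilon^{1/(\theta+1)}n_l^{-1/2}.$$
Also $C_1>0$, since otherwise every minimizer is constant. Put $\lambda=n_uC_2/(n_lC_1)$, and let $\mathbb P_l$ and $\mathbb P_u$ be the two sample means. The bounds below hold uniformly over such $C$, outside an event whose probability tends to zero.

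*The labels keep their weight.* Comparison with the better of the constants $\pm1$ gives
$$\mathbb P_lL(yw\phi)+\lambda\,\mathbb P_uU(w\phi)\le1 .$$
The first term is at least $w\{\mathbb P_l(-Z)_+-\Delta\}$, and $E(-Z)_+=\tau E|X_{(1)}|>0$. So $w\le K_1$ for a constant $K_1$. It follows that
$$\mathbb P_uU(w\phi)\ge\tfrac12\mathbb P_uI\big(|x_{(1)}|\le1/(4K_1)\big)\ge c,$$
and therefore $\lambda\le K$.

*Optimality in the intercept.* The cost is piecewise linear in the intercept. Its kinks come from sample points with $\hat f_C\in\{-1,0,1\}$. Almost surely no three inputs are collinear, so there are at most six such points. At a minimum, the left derivative is nonpositive and the right derivative is nonnegative. Consequently
$$\Big|\mathbb P_l\big[yI(y\phi<1/w)\big]+\lambda\,\mathbb P_u\big[\operatorname{Sign}(\phi)I(|\phi|<1/w)\big]\Big|\le K/n_l. \tag{12}$$

Both families of functions in (12) are built from a bounded number of halfplanes, so they are Donsker classes. Both have mean zero when $\phi=x_{(1)}$. Since the input density is bounded, replacing $\phi$ by $x_{(1)}$ changes each function by at most $K\Delta$ in $L_1(P)$, uniformly in $w$.

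The second term in (12) is thus at most $K\Delta+O_p(n_u^{-1/2})$ in absolute value. By asymptotic equicontinuity, the first term differs from $n_l^{-1/2}W_n(1/w)$ by at most $K\Delta+o_p(n_l^{-1/2})$. As $n_u/n_l\to\infty$, (12) implies
$$\inf_{h>0}|W_n(h)|\le K\varepsilon^{1/(\theta+1)}+o_p(1).$$

By the portmanteau theorem,
$$\limsup P\Big(\inf_Ce(\hat f_C,f^*)<\varepsilon n_l^{-(\theta+1)/2}\Big)\le P\Big(\min_{\tau\le v\le1}|W(v)|\le K\varepsilon^{1/(\theta+1)}\Big).$$
As $\varepsilon\downarrow0$, the right side decreases to the probability that $W$ has a zero in $[\tau,1]$. By Lévy's arcsine law, this is $1-\frac2\pi\arcsin\sqrt\tau$. ∎
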